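# A Sharp Iteration Bound for the Alternating Direction Method in Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Shroff proved that their Alternating Direction Method of Multipliers (ADMM) solves a linear program (LP) in $2\gamma^2\log(2D_0/\epsilon)$ iterations. Here $D_0$ is the initial distance to the solution set, and $\gamma$ is an error bound constant that can be arbitrarily large for a fixed constraint matrix. Restarted methods need $O(\gamma\log(1/\epsilon))$ iterations. We prove that the original method, without restarts or averaging, needs at most
$$D_0/\mu+2\chi^2\log(2D_0/\epsilon)$$
iterations. The constant $\chi$ depends only on the constraint matrix, $\mu$ is the sharpness of the LP, and $D_0/\mu\le\gamma$ when the method starts at zero. Thus the constant that depends on the right-hand side and cost is neither squared nor multiplied by the logarithm. No uniqueness or nondegeneracy is assumed, and the leading coefficients 1 and 2 are simultaneously optimal. The proof rests on an error bound that charges infeasibility and suboptimality to two different terms in the progress of one iteration.

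## 1 Introduction

We study the number of iterations that the ADMM needs to solve the linear program
$$\min_{x\in\mathbb R^n}\ c^Tx\quad s.t.\quad Ax=b,\ \ x_i\ge0,\ i\in[n_b],\tag{1}$$
where $A\in\mathbb R^{m\times n}$ is nonzero and an optimal solution exists.

Eckstein and Bertsekas [2] gave a linearly convergent ADMM for this problem. Wang and Shroff [1] proposed a smaller splitting, with penalty parameter $\rho$. Their Theorem 1 bounds the number of iterations by $2\gamma^2\log(2D_0/\epsilon)$, where
$$\gamma=(1+\rho)\Big[\frac{R_z+1}{\rho}+(R_x+1)\sqrt{1+\|A\|^2}\Big]\theta .\tag{2}$$
Here $R_x$ and $R_z$ bound the primal and dual iterates, and $\theta$ is the Hoffman constant of the optimality system, whose matrix contains $b$ and $c$.

Later work proceeds in three directions. First, restarts reduce the dependence on such a constant from quadratic to linear, for both the ADMM and the primal-dual hybrid gradient method (PDHG) [3, 4, 5]. Xiong and Freund [6] express the restarted rate through LP sharpness. In these global bounds, a quantity depending on $b$ and $c$ still multiplies $\log(1/\epsilon)$.

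Second, there are two-stage analyses. For PDHG without restarts, the first stage in [7] is quadratic in an inverse nondegeneracy measure of the limit point; see also [8]. The two-stage bounds in [4, 9] use restarts, and either depend on the limit point or assume a unique solution.

Third, Cole, Hertrich, Tao and Végh [10] obtain logarithmic dependence on $b$ and $c$ with a different algorithm that repeatedly fixes variables. Their bound is cubic in a circuit imbalance measure and in $\log(1/\epsilon)$, and is incomparable with ours.

In this paper we determine the worst-case iteration count of the method in [1]. The contributions are as follows. (i) We prove the additive bound stated in the abstract (Theorem 1). When $\gamma\gg\chi^2$, it is smaller than even the bound for restarted methods. (ii) We bound the iterations needed for relative residual $\delta$ by $O(1/\delta+\chi^2\log(2/\delta))$, uniformly in $b$, $c$ and $\rho$ (Theorem 2). (iii) We give additive bounds for the restarted method and for the overall arithmetic cost (Corollary 1 and Theorem 3). (iv) We show that Theorem 1 is asymptotically exact (Theorem 4).

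## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean or spectral, and $\log$ is the natural logarithm. The projection onto a convex set $C$ is $[\cdot]_C$. The $i$th column of $A$ is $a_i$, and $A_J$ is the submatrix with column set $J$. As in [1], $A_1=[A;I]$.

Let $V=\{x:x_i\ge0,\ i\in[n_b]\}$, and let $U=[n]\setminus[n_b]$ index the unrestricted variables. We index $\mathbb R^{m+n}$ by the disjoint union of $E$ and $[n]$, where $E$ labels the $m$ equations. The vectors supported on $J$ form the subspace $\mathbb R^J$.

The dual of (1), in the variable $z=(z_x,z_y)$, is
$$\min\ b^Tz_x\quad s.t.\quad A^Tz_x+z_y+c=0,\quad z_{y,i}\le0\ (i\in[n_b]),\quad z_{y,i}=0\ (i\in U).\tag{3}$$
The optimal sets of (1) and (3) are $X^*$ and $Z^*$, and the optimal values are $v^*$ and $-v^*$.

### 2.2 Two Condition Measures

**The matrix constant.** Define $\chi>1$ by
$$\chi^{-2}=\min\big\{\lambda>0:\ \lambda\text{ is an eigenvalue of }A_J^T(I+AA^T)^{-1}A_J\text{ for some }U\subseteq J\subseteq[n]\big\},\tag{4}$$
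and put $\kappa=\sqrt{\chi^2-1}$. This is a variant of the Dikin–Stewart–Todd condition number used in [11]. It does not depend on $b$, $c$ or $\rho$, and it satisfies $\chi\le\|A_1\|\max_J\|A_J^\dagger\|$.

**The sharpness.** By Hoffman's theorem [12], there are constants $\mu_P,\mu_D\in(0,\infty)$ such that all feasible points of (1) and (3) satisfy
$$c^Tx-v^*\ge\mu_P\operatorname{dist}(x,X^*),\qquad b^Tz_x+v^*\ge\mu_D\operatorname{dist}(z,Z^*).\tag{5}$$
Up to normalization, these are the LP sharpness constants of [6]. Fix any such pair and put $\mu=\min\{\mu_P,\rho\mu_D\}$. The algorithm uses neither $\chi$ nor $\mu$.

### 2.3 The Loss in the Existing Analysis

The analysis in [1] shows that the squared distance to the solution set falls by at least the squared step length. This is accurate when the iterates spiral around a solution. If they instead drift toward a solution at distance $D$ with steps of length $\mu$, it records a gain of $\mu^2$, while the true gain is about $2\mu D$.

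Liu and Lu [13] describe these two motions for PDHG within a fixed active set. Fercoq [14] retains a gap term in the descent inequality of PDHG and uses it under a quadratic error bound. We also retain such a term, and bound the two motions separately, however often the active set changes.

## 3 The Splitting Method

The method of [1] introduces a copy $y\in V$ of $x$. Its $k$th subproblem has the objective
$$F_k(x)=c^Tx+(z^k)^TA_1x+\frac\rho2\|A_1x-(b,y^k)\|^2 .$$

> **Algorithm 1** (Wang and Shroff [1]). Choose $\rho>0$, $y^0$ and $z^0$. For $k=0,1,\dots$:
> 1. Find $x^{k+1}$ with $F_k(x^{k+1})-\min F_k\le\epsilon_k$.
> 2. Set $y^{k+1}=[x^{k+1}+z_y^k/\rho]_V$.
> 3. Set $z_x^{k+1}=z_x^k+\rho(Ax^{k+1}-b)$ and $z_y^{k+1}=z_y^k+\rho(x^{k+1}-y^{k+1})$.

We assume that $y^0\in V$ and that $z_y^0$ is normal to $V$ at $y^0$. This holds for the *zero start* $y^0=0$, $z^0=0$, and it holds after one iteration from any start. A run is *exact* if every $\epsilon_k$ is zero.

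Let $W=\operatorname{range}(A_1)$, let $P$ be the orthogonal projection onto $W$, and let $Q=I-P$. Put $\bar c=(0,c)$ and $C=\{\rho b\}\times V$. Let $h(w)=\bar c^Tw$ for $w\in C$ and $h(w)=+\infty$ otherwise.

Every $p\in\mathbb R^{m+n}$ has a unique decomposition $p=w+s$ with $s\in\partial h(w)$, given by $w=\operatorname{prox}_h(p)$. The notation $p=w+s$ always refers to this decomposition. Define
$$Tp=Pw+Qs,\qquad r(p)=p-Tp=Qw+Ps .$$
The orthogonal parts $Qw$ and $Ps$ of the residual measure primal and dual infeasibility. The iterates are represented by
$$w^k=\rho(b,y^k),\qquad s^k=z^k+\bar c,\qquad p^k=w^k+s^k .$$
Finally, set
$$W^*=\rho A_1X^*,\quad S^*=Z^*+\bar c,\quad G^*=W^*+S^*,\quad D(p)=\operatorname{dist}(p,G^*),\quad D_k=D(p^k).$$
Our $p^k$ is a fixed translate of the one in [1], so $D_0$ has the same value in both papers.

## 4 Convergence Analysis

We first record an identity for the progress of one step. We then prove an error bound whose two terms match the two progress terms in that identity. All proofs are in the Appendix.

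**Lemma 1.** (Fixed-point form [15, 16]) *The iterates satisfy $s^k\in\partial h(w^k)$ and $\|p^{k+1}-Tp^k\|\le\sqrt{2\rho\epsilon_k}$. The fixed-point set of $T$ is $G^*$, and $s^*\in\partial h(w^*)$ for all $w^*\in W^*$ and $s^*\in S^*$. For any $p=w+s$ and $p'=w'+s'$,*
$$\|p-p'\|^2=\|Tp-Tp'\|^2+\|r(p)-r(p')\|^2+2\langle w-w',s-s'\rangle,\tag{6}$$
*and the last term is nonnegative.*

The analysis in [1] does not use the last term. To use it, we must remove infeasibility without increasing suboptimality. Say that $\tilde w$ is *between $w$ and $w'$ outside $U$* if $\tilde w_i$ lies in the segment joining $w_i$ and $w_i'$ for every $i\notin U$. The next lemma adapts the sign-consistent proximity arguments of [10, 17] to the constant (4).

**Lemma 2.** (Restoring feasibility)

*(i) If $w'\in W$ and $w_E=w'_E$, then some $\tilde w\in W$ between $w$ and $w'$ outside $U$ satisfies $\|\tilde w-Pw\|\le\kappa\|Qw\|$.*

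*(ii) If $s'\in W^\perp$ and $s_U=s'_U$, then some $\tilde s\in W^\perp$ between $s$ and $s'$ outside $E$ satisfies $\|\tilde s-Qs\|\le\kappa\|Ps\|$.*

**Lemma 3.** (Two-term error bound) *Let $p=w+s$ and $p^*=w^*+s^*\in G^*$, and put $\Gamma=\langle w-w^*,s-s^*\rangle$. Then*
$$D(Tp)\le\kappa\|r(p)\|+\Gamma/\mu .$$

The constants $\kappa$ and $1/\mu$ are not multiplied together, and no radius of the iterates appears. Since (6) is linear in $\Gamma$, the constant $1/\mu$ is not squared in the resulting rate.

**Lemma 4.** (Estimation of the rate) *For every $p$,*
$$D(Tp)^2\le\Big(1-\frac1{\chi^2+D(p)/(2\mu)}\Big)D(p)^2 .$$

The corresponding factor in [1] is $1-1/\gamma^2$. Summing the progress in Lemma 4 gives the main result.

**Theorem 1.** (Linear convergence of Algorithm 1) *For every $\rho>0$, an exact run satisfies*
$$D_k\le D_0\exp\Big(-\frac{k-D_0/\mu}{2\chi^2}\Big)\qquad\text{for all }k\ge0.\tag{7}$$
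*For an inexact run, let $0<\epsilon\le D_0$ and suppose that $\epsilon_k\le\epsilon^2/(8\rho K^2)$, where*
$$K=\Big\lceil\frac{D_0}{\mu}+2\chi^2\log\frac{2D_0}{\epsilon}\Big\rceil .\tag{8}$$
*Then $D_K\le\epsilon$, and there are optimal $x^*$ and $z^*$ with $\rho^2\|y^K-x^*\|^2+\|z^K-z^*\|^2\le\epsilon^2$.*

**Remark 1.** For an exact run from the zero start, $D_0/\mu\le\gamma$. Indeed, the optimality system in [1] consists of primal feasibility, dual feasibility and $c^Tx+b^Tz_x=0$. Its Hoffman bound, applied to feasible pairs with one optimal member, shows that (5) holds with $\mu_P=\mu_D=1/\theta$. Comparing $p^0$ with the limit of the iterates gives $D_0\le\rho R_x+R_z$. Hence
$$D_0/\mu\le(1+\rho)(R_x+R_z/\rho)\,\theta\le\gamma .$$
The constant $\chi$ is a worst case over $b$ and $c$. On a particular instance it may exceed $\gamma$, and one can then use the smaller of the two iteration bounds. For a fixed matrix, however, $\chi$ is finite while $\gamma$ can be unbounded (Section 6).

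The sharpness $\mu$ can be very small. It can be removed altogether if accuracy is measured by the residual. The reason is that each step follows a subgradient, taken at a nearby point, of the convex function
$$\Psi(q)=h(Pq)+h^*(Qq).$$
This function equals $\rho$ times the duality gap on feasible primal-dual pairs and $+\infty$ elsewhere.

**Lemma 5.** (Steps are subgradients of the gap) *For every $p$ there is a point $q$ with $r(p)\in\partial\Psi(q)$ and $\|q-Tp\|\le\kappa\|r(p)\|$.*

**Theorem 2.** (Bounds without sharpness) *Consider an exact run.*

*(i) For every $\delta>0$, we have $\|r(p^k)\|\le\delta D_0$ whenever*
$$k\ge\frac8\delta+52\chi^2\log_2\Big(2+\frac1{\chi\delta}\Big).$$

*(ii) If $\gamma$ is any constant with $D_k\le\gamma\|r(p^k)\|$ for all $k$, then*
$$D_k\le\gamma D_0\exp\Big(-\frac{k}{4\gamma+24\chi^2}\Big).$$

The classical bound for part (i) is $1/\delta^2$. It is tight for general ADMM, but the example in [18] uses two subspaces whose angle shrinks with $\delta$. Part (ii) replaces $\gamma^2$ by $O(\gamma+\chi^2)$ under the same error bound that is used in [1].

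Restarts reduce the remaining factor $\chi^2$. We use the restarted Halpern scheme of [4, 5]. An epoch with anchor $u^0$ computes
$$u^{j+1}=\tfrac1{j+2}u^0+\tfrac{j+1}{j+2}(2Tu^j-u^j).$$
It ends at the first $j$ with $\|r(u^j)\|\le\|r(u^0)\|/2$, and $u^j$ becomes the next anchor. The first anchor is $p^0$.

**Corollary 1.** (Restarted method) *For $0<\epsilon\le D_0$, this scheme finds a point $p$ with $D(p)\le\epsilon$ within*
$$1+8D_0/\mu+6\chi\lceil\log_2(3\chi D_0/\epsilon)\rceil$$
*evaluations of $T$.*

## 5 Overall Complexity

### 5.1 Well-structured Constraint Matrix

When $I+AA^T$ can be factored once, every subproblem is solved exactly and (7) applies. For totally unimodular matrices all the constants are explicit.

**Corollary 2.** *Let $n_b=n$, and let $A$ be totally unimodular with full row rank. Let $b$ and $c$ be integral, with entries of absolute value at most $H\ge1$. For $0<\epsilon<1$, the exact run with $\rho=1$ and the zero start reaches $D_k\le\epsilon$ in $O(mn(H+\log(n/\epsilon)))$ iterations.*

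In Hinder's bound for restarted PDHG on this class [20], $H$ multiplies the logarithm. The iterations of that method are cheaper, since they solve no linear system.

### 5.2 General Constraint Matrix

As in [1], we solve the subproblems by accelerated coordinate descent [21], implemented with the technique of [22]. We start the $k$th solve at $y^k$, so that only a modest relative accuracy is needed. Assume that $A$ has no zero row or column, and put $a_{\max}=\max_i\|a_i\|$ and $S=\sum_i\sqrt{1+\|a_i\|^2}$.

**Theorem 3.** (Overall complexity) *Let $0<\beta<1$ and $0<\epsilon\le D_0$, and let $K$ be given by (8). In iteration $k$, take $\lceil C_0S\log((k+2)\|A_1\|/\beta)\rceil$ coordinate steps from $y^k$, where $C_0$ is a sufficiently large absolute constant. With probability at least $1-\beta$, we have $D_k\le\epsilon$ after $O(K)$ iterations. Their expected arithmetic cost is*
$$O\Big((1+a_{\max})\,nnz(A)\Big(\frac{D_0}\mu+\chi^2\log\frac{2D_0}\epsilon\Big)\log\frac{K\|A_1\|}{\beta}\Big).$$

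The corresponding estimate in [1] is $O(a_{\max}\,nnz(A)\,\gamma^2\log^2(1/\epsilon))$. Besides improving the outer count, Theorem 3 reduces the second factor $\log(1/\epsilon)$ to $\log\log(1/\epsilon)$.

## 6 Worst-case Examples

For $a>0$ and an integer $N\ge1$, consider the one-variable LP
$$\min\ Na^2x\quad s.t.\quad ax=a,\ \ x\ge0.\tag{9}$$

**Theorem 4.** (Optimality of Theorem 1)

*(i) For (9) with $\rho=1$ and the zero start, $\chi^2=1+a^{-2}$, $\mu=1/\chi$ and $D_0=\sqrt{1+N^2a^2}$. For $0<\epsilon<1$, the exact run first reaches $D_k\le\epsilon$ at*
$$K_*=N+\Big\lceil\frac{2\log(1/\epsilon)}{\log(1+a^2)}\Big\rceil .$$
*Moreover,*
$$\frac{D_0}\mu+2\chi^2\log\frac{D_0}\epsilon\le(1+a^2)K_*+\chi+2\chi^2\log(1+aK_*).\tag{10}$$

*(ii) For every $A\neq0$, $n_b$ and $\rho$, there are $b$, $c$ and a start with $D_0>0$ whose exact run satisfies $D_k=(1-\chi^{-2})^{k/2}D_0$ for all $k$.*

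Fix a small $a$, and let $N$ and $\log(1/\epsilon)$ grow in any proportion. By (10), our bound exceeds the true count by a factor of at most $1+a^2+o(1)$. Hence neither leading coefficient in (8) can be lowered. Part (ii) uses the known behavior of the Douglas–Rachford method on two subspaces [23]. It shows that $\chi$ is the right constant for each individual matrix.

The example also separates the bounds. For $a=1$ and $N\ge2$, every valid error bound constant satisfies $\gamma\ge N-1$ (Appendix J). The resulting counts for (9) are as follows.

| Analysis | Order of the iteration count |
|---|---|
| Algorithm 1, bound of [1] | at least $N^2\log(1/\epsilon)$ |
| Restarted method, bound linear in $\gamma$ | at least $N\log(1/\epsilon)$ |
| Algorithm 1, Theorem 1 | $N+\log(1/\epsilon)$ |
| Algorithm 1, true count | $N+\log(1/\epsilon)$ |

## 7 Conclusions

Up to a delay of $D_0/\mu$ iterations, the ADMM for linear programming converges at a linear rate set by the constraint matrix alone. Both the delay and the rate are attained. The quadratic loss of the unrestarted method is therefore confined to the matrix constant. It remains open whether an equally sharp bound holds with $\chi$ restricted to the active sets that a given run visits.

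## A Proof of Lemma 1

For $u=\rho A_1x\in W$ we have $\rho F_k(x)=\langle s^k,u\rangle+\frac12\|u-w^k\|^2$. Completing the square on $W$ gives
$$2\rho\,(F_k(x)-\min F_k)=\|\rho A_1x-P(w^k-s^k)\|^2.\tag{11}$$
Now let $u=\rho A_1x^{k+1}$. Steps 2 and 3 read $w^{k+1}=[u+z^k]_C$ and $z^{k+1}=u+z^k-w^{k+1}$. Thus $z^{k+1}$ is normal to $C$ at $w^{k+1}$, which means $s^{k+1}\in\partial h(w^{k+1})$. Also $p^{k+1}=s^k+u$, whereas $Tp^k=s^k+P(w^k-s^k)$. By (11),
$$\|p^{k+1}-Tp^k\|^2=2\rho\,(F_k(x^{k+1})-\min F_k)\le2\rho\epsilon_k.\tag{12}$$

Next, $r(p)=0$ if and only if $w\in W$ and $s\in W^\perp$. Together with $s\in\partial h(w)$, these are the KKT conditions of (1) and (3), whose solution set is $X^*\times Z^*$.

Finally, the definitions of $T$ and $r$ give
$$\|Tp-Tp'\|^2+\|r(p)-r(p')\|^2=\|w-w'\|^2+\|s-s'\|^2,$$
which proves (6). The last term of (6) is nonnegative because $\partial h$ is monotone. ∎

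## B Proof of Lemma 2

Let $M=[-I\ \ A]$. Then $W=\ker M$ and $Q=M^T(I+AA^T)^{-1}M$. The matrices in (4) are therefore the principal submatrices $Q_{JJ}$.

(i) The points of $W$ between $w$ and $w'$ outside $U$ form a polyhedron containing $w'$. Choose $\tilde w$ in it to minimize the norm of the part of $e=\tilde w-w$ outside $U$. The minimum exists because a projection of a polyhedron is closed. Let $L=W\cap\mathbb R^U$. After adding an element of $L$ to $\tilde w$, we may assume $e\perp L$. Note that $e_E=0$.

Let $\mathcal K$ be the cone of vectors $g\perp L$ such that, for each $i\notin U$, $g_i$ is a nonnegative multiple of $e_i$. Suppose $g\in\mathcal K\cap W$. For small $t>0$, the point $\tilde w-tg$ belongs to the polyhedron, and it improves on $\tilde w$ unless $g\in\mathbb R^U$. Hence $g\in L\cap L^\perp=\{0\}$. It follows that
$$\mathcal P=\{g\in\mathcal K:\ Qg=Qe\}$$
is a bounded polyhedron containing $e$.

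Let $g$ be a vertex of $\mathcal P$, and put $J=U\cup\operatorname{supp}(g)\subseteq[n]$. If $v\in W\cap\mathbb R^J\cap L^\perp$, then $g\pm tv\in\mathcal P$ for small $t$, so $v=0$. Thus $W\cap\mathbb R^J=L$, and $g_J$ is orthogonal to $\ker Q_{JJ}$. By (4),
$$\|g\|^2\le\chi^2g_J^TQ_{JJ}g_J=\chi^2\|Qg\|^2=\chi^2\|Qe\|^2 .$$
Since $e$ is a convex combination of vertices, $\|e\|\le\chi\|Qe\|$, and so $\|Pe\|\le\kappa\|Qe\|$. The claim follows from $Pe=\tilde w-Pw$ and $Qe=-Qw$.

(ii) Repeat the argument with $(W^\perp,P,E,U)$ in place of $(W,Q,U,E)$. It requires that the positive eigenvalues of $P_{J'J'}$ be at least $\chi^{-2}$, where $J'$ is the complement in $E\cup[n]$ of a set $J$ with $U\subseteq J\subseteq[n]$. From $P^2=P$ we obtain
$$Q_{JJ}P_{JJ'}=P_{JJ'}P_{J'J'},\qquad P_{JJ'}^TP_{JJ'}=P_{J'J'}-P_{J'J'}^2 .$$
If $u$ is an eigenvector of $P_{J'J'}$ with eigenvalue $\lambda\in(0,1)$, then $P_{JJ'}u$ is nonzero and is an eigenvector of $Q_{JJ}$ with the same eigenvalue. Hence $\lambda\ge\chi^{-2}$. The eigenvalue 1 also satisfies this bound. ∎

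## C Proof of Lemma 3

The conjugate is $h^*(z+\bar c)=\rho b^Tz_x$ if $z_y$ satisfies the sign and zero conditions in (3), and $+\infty$ otherwise. Define
$$f(v)=h(v)-h(w^*)-\langle s^*,v-w^*\rangle,\qquad g(v)=h^*(v)-h^*(s^*)-\langle w^*,v-s^*\rangle .$$
The Fenchel equalities $h(w)+h^*(s)=\langle w,s\rangle$ and $h(w^*)+h^*(s^*)=\langle w^*,s^*\rangle$ give
$$f(w)+g(s)=\Gamma .$$

The function $f$ is a sum of convex functions of one coordinate each. The $i$th is minimized at $w_i^*$, and it is constant for $i\in U$ because $s_i^*=c_i$. Apply Lemma 2(i) with $w'=w^*$. Passing from $w$ to $\tilde w$ moves every coordinate outside $U$ toward its minimizer, so $f(\tilde w)\le f(w)$. In particular, $\tilde w=\rho A_1\tilde x$ for a feasible $\tilde x$. Since $s^*\perp W$, (5) gives
$$f(w)\ge f(\tilde w)=\rho(c^T\tilde x-v^*)\ge\rho\mu_P\operatorname{dist}(\tilde x,X^*)=\mu_P\operatorname{dist}(\tilde w,W^*).$$

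Likewise, $g$ is separable, is minimized at $s^*$, and is constant in the coordinates in $E$. As $s_U=s_U^*=c_U$, Lemma 2(ii) applies with $s'=s^*$. It gives $\tilde s=\tilde z+\bar c$ with $\tilde z$ dual feasible and
$$g(s)\ge g(\tilde s)=\rho(b^T\tilde z_x+v^*)\ge\rho\mu_D\operatorname{dist}(\tilde s,S^*).$$

Adding the two estimates yields $D(\tilde w+\tilde s)\le\Gamma/\mu$. By orthogonality,
$$\|Tp-\tilde w-\tilde s\|^2=\|Pw-\tilde w\|^2+\|Qs-\tilde s\|^2\le\kappa^2\|r(p)\|^2 .$$
The triangle inequality completes the proof. ∎

## D Proof of Lemma 4

Write $D=D(p)$, $D'=D(Tp)$, $r=r(p)$ and $\Delta=D^2-D'^2$. Choose $p^*=[p]_{G^*}$. By (6),
$$\Delta\ge\|r\|^2+2\Gamma.\tag{13}$$
Lemma 3 implies $D'\le\kappa\|r\|+\min\{\Gamma/\mu,D'\}$. Bound the minimum by the geometric mean and apply the Cauchy–Schwarz inequality:
$$D'\le\kappa\|r\|+\sqrt{\frac{D'}{2\mu}}\sqrt{2\Gamma}\le\sqrt{\kappa^2+\frac{D'}{2\mu}}\ \sqrt\Delta .$$
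Square this, add $\Delta$ to both sides, and use $D'\le D$. The result is
$$D^2\le\Big(\chi^2+\frac D{2\mu}\Big)\Delta,\tag{14}$$
which is the claim. ∎

## E Proof of Theorem 1

Since $\Delta\le2D(D-D')$, inequality (14) gives, for $D>0$,
$$1\le(D-D')\Big(\frac1\mu+\frac{2\chi^2}D\Big).\tag{15}$$
Consider an exact run with $D_k>0$. For each $j<k$, (15) and $1-t\le\log(1/t)$ give
$$1\le\frac{D_j-D_{j+1}}\mu+2\chi^2\log\frac{D_j}{D_{j+1}} .$$
Summing yields $k\le D_0/\mu+2\chi^2\log(D_0/D_k)$, which is (7).

For an inexact run we argue as in [1]. The map $T$ is nonexpansive by (6), so Lemma 1 gives
$$\|p^K-T^Kp^0\|\le\sum_{k<K}\sqrt{2\rho\epsilon_k}\le\epsilon/2 .$$
By (7), $D(T^Kp^0)\le\epsilon/2$, and hence $D_K\le\epsilon$. Let $w^*+s^*=[p^K]_{G^*}$, with corresponding solutions $x^*$ and $z^*$. Monotonicity of $\partial h$ gives
$$\rho^2\|y^K-x^*\|^2+\|z^K-z^*\|^2=\|w^K-w^*\|^2+\|s^K-s^*\|^2\le D_K^2 .\qquad∎$$

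## F Proof of Lemma 5

The function $h-\langle s,\cdot\rangle$ is polyhedral and separable. It is minimized at $w$, is constant in the coordinates in $U$, and is finite somewhere on $W$. It therefore has a minimizer $w'$ over $W$, and $w'_E=w_E=\rho b$. The point $\tilde w$ from Lemma 2(i) has no larger value than $w'$, so it is also a minimizer over $W$.

In the same way, Lemma 2(ii) gives a minimizer $\tilde s$ of $h^*-\langle w,\cdot\rangle$ over $W^\perp$. The point $q=\tilde w+\tilde s$ satisfies $\|q-Tp\|\le\kappa\|r(p)\|$. For every $v$, the two minimizing properties read
$$h(Pv)\ge h(Pq)+\langle Ps,v-q\rangle,\qquad h^*(Qv)\ge h^*(Qq)+\langle Qw,v-q\rangle .$$
Their sum says that $r(p)\in\partial\Psi(q)$. ∎

## G Proof of Theorem 2

Assume $D_0>0$. Put $r_k=r(p^k)$, $\alpha_k=\|r_k\|^2$ and $\Sigma_k=\sum_{l\ge k}\alpha_l$. By (13), $\Sigma_0\le D_0^2$. Let $q_k=p^{k+1}+e_k$ be the point given by Lemma 5, so that $\|e_k\|\le\chi\sqrt{\alpha_k}$. Put $\psi_k=\Psi(q_k)\ge0$.

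**Claim.** For every $i$,
$$\Sigma_i\le2D_i\sqrt{\alpha_i}+12\chi^2\alpha_i.\tag{16}$$

Applying (6) to $p^k$ and $p^{k+1}$ gives $\|r_k-r_{k+1}\|^2\le\alpha_k-\alpha_{k+1}$. In particular, $\alpha_k$ is nonincreasing. Let $\ell=\lceil4\chi\rceil$ and $j=i+\ell$. For $i<l\le j$, the Cauchy–Schwarz inequality gives $\|r_l-r_j\|^2\le(j-l)(\alpha_i-\alpha_j)$, and so
$$2\langle r_j,r_l\rangle\ge\alpha_l+\alpha_j-(j-l)(\alpha_i-\alpha_j).$$
We also have
$$2|\langle r_j,e_i-e_j\rangle|\le2\chi(\sqrt{\alpha_i\alpha_j}+\alpha_j)\le4\chi\alpha_j+\chi(\alpha_i-\alpha_j).$$
Now $r_j\in\partial\Psi(q_j)$ and $q_i-q_j=\sum_{l=i+1}^jr_l+e_i-e_j$. Therefore
$$2(\psi_i-\psi_j)\ge\sum_{l=i+1}^j\alpha_l+(\ell-4\chi)\alpha_j-\Big(\frac{\ell(\ell-1)}2+\chi\Big)(\alpha_i-\alpha_j).$$
Here $\ell\ge4\chi$, and the last coefficient is at most $8\chi^2+3\chi$. Summing over consecutive blocks of length $\ell$ gives
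$$\Sigma_{i+1}\le2\psi_i+(8\chi^2+3\chi)\alpha_i .$$
For $p^*=[p^i]_{G^*}$ we have $\Psi(p^*)=0$. Since $q_i=p^i-r_i+e_i$,
$$\psi_i\le\langle r_i,q_i-p^*\rangle\le D_i\sqrt{\alpha_i}+(\chi-1)\alpha_i .$$
The claim follows because $8\chi^2+5\chi-1\le12\chi^2$ for $\chi\ge1$.

(i) Let $\nu(\delta)$ be the first index with $\|r_k\|\le\delta D_0$. From $\Sigma_0\le D_0^2$ we get $\nu(\delta)\le\delta^{-2}$. Applying (16) at $i=\nu(2\delta)$ gives
$$\nu(\delta)-\nu(2\delta)\le4/\delta+48\chi^2 .$$
Let $t\ge0$ be the least integer with $2^t\delta\ge1/(2\chi)$. Summing over $\delta,2\delta,\dots,2^{t-1}\delta$ gives $\nu(\delta)\le8/\delta+48\chi^2t+4\chi^2$. Both $t$ and $1$ are at most $\log_2(2+1/(\chi\delta))$, which proves (i).

(ii) By (16), $\Sigma_k\le(2\gamma+12\chi^2)(\Sigma_k-\Sigma_{k+1})$. Hence $\Sigma_k\le D_0^2\exp(-k/(2\gamma+12\chi^2))$. Finally, $D_k\le\gamma\sqrt{\Sigma_k}$. ∎

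## H Proofs of Corollaries 1 and 2

**Corollary 1.** By (6), $T$ is firmly nonexpansive, so $2T-I$ is nonexpansive. Every point of the scheme therefore stays within distance $D_0$ of $[p^0]_{G^*}$. Lieder's bound [19, Theorem 2.1], applied to $2T-I$, states that $\|r(u^j)\|\le D(u^0)/(j+1)$. Thus an epoch with a nonoptimal anchor $p$ has length at most $2D(p)/\|r(p)\|$.

The anchor residual at least halves in each epoch. The epochs with anchor residual above $\mu/2$ thus have total length at most $8D_0/\mu$.

Suppose now that $\|r(p)\|\le\mu/2$. Apply Lemma 3 with $p^*=[Tp]_{G^*}$. Since $\Gamma=\langle r(p),Tp-p^*\rangle\le\mu D(Tp)/2$, we obtain $D(Tp)\le2\kappa\|r(p)\|$, and hence $D(p)\le3\chi\|r(p)\|$. Each remaining epoch therefore has length at most $6\chi$. As $\|r(p^0)\|\le D_0$, the distance after $t$ such epochs is at most $3\chi2^{-t}D_0$. The last evaluation of $T$ in each epoch is reused in the next. ∎

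**Corollary 2.** Let $g\in\mathbb R^J$ be orthogonal to $\ker A_J$. Extend a maximal independent set of columns of $A_J$ to a basis $B$ of $A$. The vector $A_B^{-1}Ag$, padded with zeros, is supported on $J$ and has the same image under $A$ as $g$. Hence
$$\|g\|\le\|A_B^{-1}Ag\|\le\|A_B^{-1}M\|\,\|Q(0,g)\| .$$
By total unimodularity, $A_B^{-1}M$ consists of an identity block and an $m\times n$ block with entries in $\{0,\pm1\}$. Thus $\chi^2\le1+mn$.

Let $x$ be feasible and $x^*=[x]_{X^*}$. The conformal circuit decomposition [10, Lemma 3.2] writes $x-x^*=\sum_jt_jg^j$, where $t_j>0$ and the $g^j$ are support-minimal nonzero vectors of $\ker A$ whose signs agree with those of $x-x^*$. By total unimodularity we may take their entries in $\{0,\pm1\}$, with at most $m+1$ nonzero.

Each point $x^*+t_jg^j$ is feasible and is closer to $x$ than $x^*$ is, so it is not optimal. Integrality gives $c^Tg^j\ge1$. Therefore
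$$c^Tx-v^*\ge\sum_jt_j\ge\|x-x^*\|/\sqrt{m+1}.$$
The same argument for $[A^T\ I]$ gives $\mu_D=1/\sqrt{n+1}$. We may thus take $\mu=1/\sqrt{n+1}$.

An optimal basis gives $\|x^*\|,\|z_x^*\|\le m^{3/2}H$ and $\|z_y^*\|\le\sqrt n(m+1)H$. Hence $D_0\le4m\sqrt nH$. Substituting these bounds in (7) proves the corollary. ∎

## I Proof of Theorem 3

We first bound the error of the starting point $y^k$. We have $P(w^k-s^k)=w^k-r(p^k)$ and
$$\|\rho A_1y^k-w^k\|=\|MQw^k\|\le\|A_1\|\,\|r(p^k)\| .$$
By (11), $2\rho(F_k(y^k)-\min F_k)\le4\|A_1\|^2\|r(p^k)\|^2$.

The function $F_k/\rho$ is 1-strongly convex, with coordinate smoothness constants $L_i=1+\|a_i\|^2$. The method of [21] samples coordinate $i$ with probability $\sqrt{L_i}/S$. After $t$ steps, its expected objective gap is at most $O(1)e^{-\Omega(t/S)}$ times the initial gap.

Put $\eta_k=1/(4(k+1))$. By Markov's inequality, the prescribed number of steps reduces the gap by the factor $\eta_k^2/(4\|A_1\|^2)$, except with conditional probability at most $\beta/((k+1)(k+2))$. By (12) and a union bound, with probability at least $1-\beta$,
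$$\|p^{k+1}-Tp^k\|\le\eta_k\|r(p^k)\|\qquad\text{for all }k .$$

Assume this event, and use the notation of Appendix D with $p=p^k$. By (13),
$$D_{k+1}\le D'+\eta_k\sqrt\Delta\le\sqrt{1+\eta_k^2}\,D_k .$$
Hence $D_k\le2D_0$ for all $k$. With $\Lambda=\chi^2+D_0/\mu$, (14) gives $D\le\sqrt{\Lambda\Delta}$. Together with $\Delta\le2D(D-D')$, this yields $\sqrt\Delta\le2\sqrt\Lambda\,(D-D')$.

For $k\ge\sqrt\Lambda$ we conclude that $D_k-D_{k+1}\ge(D-D')/2$. Summing (15) as in Appendix E shows that $D_k\le\epsilon$ once
$$k\ge\lceil\sqrt\Lambda\rceil+4D_0/\mu+4\chi^2\log(2D_0/\epsilon).$$
This threshold is $O(K)$.

A step in coordinate $i$ costs $O(nnz(a_i))$ arithmetic operations [1, Lemma 6]. Its expected cost is therefore $O((1+a_{\max})nnz(A)/S)$. The remaining work in an outer iteration is $O(nnz(A))$. Multiplying by the numbers of steps gives the stated bound. ∎

## J Proof of Theorem 4

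(i) Put $\lambda=a^2/(1+a^2)$, which equals $\chi^{-2}$ by (4). The only feasible point is $x^*=1$, so $\mu_P$ is arbitrary. The dual feasible points are $z^*+t(1,-a)$ with $t\ge0$, where $z^*=(-Na,0)$. Their objective gap is $at$, so $\mu=\mu_D=1/\chi$. Also $p^0-p^*=(Na,-1)$, which gives $D_0$.

With $c=Na^2$, step 1 reads
$$(1+a^2)x^{k+1}=a^2+y^k-(c+az_x^k+z_y^k).$$
It gives $x^1=\lambda(1-N)$. By induction, $x^k=\lambda$ for $2\le k\le N$, and
$$y^k=0,\qquad z_y^k=\lambda(k-N),\qquad c+az_x^k+z_y^k=0\qquad(1\le k\le N).$$
In particular, $z^N=z^*$ and $D_N=1$. If $N\ge2$, then $\|r(p^1)\|=\mu$ and $D_1\ge\|z^1-z^*\|=(N-1)\mu$. This gives the bound $\gamma\ge N-1$ used in Section 6.

For $k\ge N$ put $\xi_k=y^k-1$ and $\zeta_k=z_x^k-z_x^*$. As long as the truncation in step 2 is inactive, $z_y^k=0$ and
$$\xi_{k+1}=\frac{\xi_k-a\zeta_k}{1+a^2},\qquad\zeta_{k+1}=\frac{\zeta_k+a\xi_k}{1+a^2}.$$
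This map divides $\xi^2+\zeta^2$ by $1+a^2$. It starts at $(-1,0)$, so $|\xi_k|<1$ for $k>N$ and the truncation stays inactive. Hence $D_{N+j}=(1+a^2)^{-j/2}$. As $D_k$ is nonincreasing, the formula for $K_*$ follows.

Inequality (10) follows from $D_0\le1+Na$, $a^2\chi^2=1+a^2$ and $\log(1+a^2)\le a^2$.

(ii) Let $J$ attain the minimum in (4). Let $x^*$ be the indicator vector of $J$, let $c$ be the indicator vector of $[n]\setminus J$, and put $b=Ax^*$. Then $x^*$ and $z^*=(0,-c)$ are optimal, and $p^*=\rho(b,x^*)\in G^*$. Let $\Pi$ be the projection onto $\mathbb R^J$. For $\|e\|\le\min\{1,\rho\}$,
$$T(p^*+e)=p^*+T_Je,\qquad T_J=P\Pi+Q(I-\Pi).$$

Put $\lambda=\chi^{-2}$ and $\sigma=\sqrt{\lambda(1-\lambda)}$. Let $u\in\mathbb R^J$ be a unit eigenvector of $Q_{JJ}$ for $\lambda$. Then $Qu=\lambda u+\sigma v$ for a unit vector $v$ supported outside $J$, and $Q^2=Q$ gives $Qv=\sigma u+(1-\lambda)v$. Therefore
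$$T_Ju=(1-\lambda)u-\sigma v,\qquad T_Jv=\sigma u+(1-\lambda)v .$$
On the plane spanned by $u$ and $v$, the map $T_J$ is a rotation multiplied by $\sqrt{1-\lambda}$.

This plane is invariant under the symmetric matrices $Q$ and $\Pi$, and hence so is its orthogonal complement. Every fixed vector of $T_J$ is thus orthogonal to the plane. By convexity of $G^*$, every vector in $G^*-p^*$ is fixed by $T_J$. So $D(p^*+e)=\|e\|$ for $e$ in the plane, and the start $p^0=p^*+\min\{1,\rho\}u$ has the required property. ∎
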